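\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pc}{\mathcal{P}}
\newcommand{\bpc}{\bar{\mathcal{P}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ring}{\mathcal{R}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}

\title{\Large Convergence Rates for Superstabilizing Control of ARX Models under Error in Variables, with Horizon-Independent Bounds under a Penalty Condition}
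\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper quantifies the convergence of the sum-of-squares hierarchies of Miller, Dai and Sznaier, which superstabilize every Autoregressive with Exogenous Input (ARX) model consistent with $T$ noisy input-output samples. Their theorem gives convergence under an Archimedean condition, without a rate. Under the same condition, we show that the degree-$d$ Full program has error $O(\log^4 d/d^2)$. Our main result adds an exact penalty condition and bounds the error by a multiple of $\min(T,\log d)^{3/2}/d^2$. The multiple depends only on the plant and compensator orders, the noise bound and the constants in the two conditions. It has no other dependence on $T$ or on the data. When the output noise bound is positive, the penalty condition holds at all but finitely many scalings of the noise bounds. The resulting rate $d^{-2}$ for a fixed record is attained by an example with 16 samples. Under the same two conditions, the Alternatives program has error $O(1/d)$ with the same kind of constant. A family of records of growing length shows that eliminating the noise variables can square the required degree, up to logarithms.
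\end{abstract}

\section{Introduction}

Data Driven Control seeks one controller for all plants that can explain a recorded experiment. In the Error in Variables (EIV) setting, both input and output are recorded with noise. Unknown parameters then multiply unknown noise samples, and the set of consistent plants is in general nonconvex \citep{cerone}. Linear matrix inequality designs exist for energy-bounded measurement noise \citep{li}.

For sample-wise noise bounds, \citet{mds} minimize the worst-case superstability gain of an ARX model through two Sum of Squares (SOS) hierarchies. The Full hierarchy keeps the noise samples as variables, and the Alternatives hierarchy eliminates them. Their main result (Theorem 3.2 there) states that the Full bounds decrease to the optimal gain $\gamma^*$ under an Archimedean condition. It gives no rate, and it does not say whether the required degree grows with the horizon $T$. \citet{wang} has since proved convergence for general certificates of Alternatives type.

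Rates for a fixed polynomial on a fixed set were recently settled. \citet{blom} and \citet{zhao} obtain the optimal order $\log^4 d/d^2$ for Archimedean quadratic modules, and \citet[Remark 2.24]{blom} obtain $d^{-2}$ under a linear error bound. These results leave two obstacles in the control problem. First, their constants depend on the constraint system, which here has more than $2T$ variables and changes with every new sample. Second, the gain is an $L_1$-norm that the hierarchies represent by unknown polynomial majorants of growing degree. Uniform polynomial approximation of $\abs{x}$ has error of order $1/d$, so the usual route of approximating first and certifying afterwards \citep{schlosser} does not reach $d^{-2}$.

We address both obstacles by building certificates that follow the branches of an adaptive algorithm. Several ingredients are borrowed. Kernel certificates appear in \citet{fang}, and squared kernels in work of Gribling, de Klerk and Vera \citep[see][Table 3]{blom}. Query algorithms are converted into SOS representations by \citet{klw}. Our kernel imitates amplitude estimation \citep{bhmt}, and \citet{sidford} combine such estimates with cutting planes in quantum optimization. The accuracy certificates for cutting planes are those of \citet{nor}. Lower bounds through extremal polynomial inequalities go back to \citet{stengle}.

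This paper contributes the following, with the Archimedean condition assumed throughout:
\begin{itemize}
\item A bound for the Full hierarchy of order $\min(T,\log d)^{3/2}/d^2$ under an exact penalty condition. Its constant involves the data only through the constants in the assumptions. Without the penalty condition, the rate is $\log^4 d/d^2$ with a data-dependent constant (Theorem \ref{thm:main}).
\item A proof that the penalty condition holds at all but finitely many noise levels when the output noise bound is positive. It holds uniformly in $T$ for bounded, sufficiently exciting experiments on a coprime plant with strict noise bounds (Propositions \ref{prop:generic} and \ref{prop:uniform}).
\item A bound of order $1/d$ for the Alternatives hierarchy under the penalty condition (Theorem \ref{thm:alt}).
\item ARX records showing that neither exponent can be improved in these bounds (Theorems \ref{thm:lowfull} and \ref{thm:lowalt}).
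\end{itemize}

The remainder is organized as follows. Section \ref{sec:prelim} fixes notation and develops the SOS tools. Section \ref{sec:full} analyzes the Full program, and Section \ref{sec:alt} the Alternatives program. Section \ref{sec:complexity} compares their sizes. Section \ref{sec:examples} constructs the examples. Section \ref{sec:ext} covers process noise and switching, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The integers from $r$ to $s$ are $r..s$, the unit vectors are $\e_i$, and $\lambda$ is the lag operator. Logarithms are natural. The $L_1$-norm of a polynomial in $\lambda$ is that of its coefficients. The letter $C$ denotes a positive quantity that depends only on the integers $N$ and $n$ defined below and is bounded by a polynomial in them. Its value may change between occurrences.

\subsection{ARX Models and Superstability}

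An ARX plant with $N=n_a+n_b$ parameters $\theta=(a,b)$ obeys $(1+A)y=Bu$, where $A=\sum_{i=1}^{n_a}a_i\lambda^i$ and $B=\sum_{i=1}^{n_b}b_i\lambda^i$. A compensator $\tilde B/(1+\tilde A)$ has the same form, with orders $(\tilde n_a,\tilde n_b)$ fixed in advance. Let $n=\max(n_a+\tilde n_a,n_b+\tilde n_b)$, and let $a^{cl}(\theta)\in\R^n$ list the coefficients of $\lambda,\ldots,\lambda^n$ in
\[
(1+A)(1+\tilde A)+B\tilde B-1.
\]
This vector is affine in the plant and in the compensator separately, and $a^{cl}_1=a_1+\tilde a_1$. The loop is superstable if $\norm{a^{cl}}_1<1$.

\subsection{Sum of Squares}

Both hierarchies fit one definition. A \emph{Psatz family} over a polynomial ring $\ring$ is a sequence of convex cones $\M_0\subset\M_1\subset\cdots$ of polynomials such that $1\in\M_0$ and $p^2\M_d\subset\M_{d+\deg p}$ for all $p\in\ring$. Members of the cones may involve more variables than $\ring$ does. We write $p\preceq q$ \emph{at level $d$} if $q-p\in\M_d$. Such inequalities may be added and multiplied by squares from $\ring$, but not multiplied by each other.

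For $\beta>0$, let $\chi_\beta(z)=(z^2/\beta+\beta)/2$. Then $\chi_\beta(z)\pm z=(z\pm\beta)^2/(2\beta)$ are squares.

\begin{lem}\label{lem:rules}
Let $x\in\ring$ be affine, let $k\ge1$, and let the hypotheses below hold at level $D$.
\begin{itemize}
\item[R1] If $\alpha\preceq x\preceq\beta$ with $\alpha<\beta$, and $f$ is a polynomial nonnegative on $[\alpha,\beta]$, then $f(x)\succeq0$ at level $D+\deg f$.
\item[R2] If $-V\preceq v\preceq V$ for a constant $V$, then $xv\succeq-V\chi_\beta(x)$ at level $D+1$, for every $\beta>0$.
\item[R3] If $0\preceq r\preceq1$ and $0\preceq x\preceq2$, then $rx\succeq-k^{-2}$ at level $D+2k$.
\end{itemize}
\end{lem}
\begin{proof}
The Markov--Luk\'acs theorem gives $f=(x-\alpha)s_1+(\beta-x)s_2$ with $s_1,s_2$ SOS of degree at most $\deg f$. This proves R1. Rule R2 follows from
\[
2(xv+V\chi_\beta)=(\chi_\beta+x)(V+v)+(\chi_\beta-x)(V-v).
\]
For R3, let $c(x)$ be the Chebyshev polynomial of degree $k$ evaluated at $1-x$. For $x<0$ we have $c(x)\ge1+k^2\abs{x}$. Hence $s(x)=x+c(x)^2/(2k^2)$ is nonnegative on $\R$, and so it is SOS. Now use R1 for $1-c^2$ in the identity
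\[
rx+\frac1{2k^2}=rs+\frac{(1-r)c^2+(1-c^2)}{2k^2}.\qedhere
\]
\end{proof}

\subsection{Probe Trees}

The next lemma gives an approximate partition of unity made of squares. Its resolution is $1/k$ inside the interval $[0,2]$ and $1/k^2$ near $0$.

\begin{lem}\label{lem:kernel}
For each $k\ge1$, there are $2k$ polynomials $p_j$ of degree at most $3k$ and points $\xi_j\in[0,4]$ with the following property. Put $r=1-\sum_jp_j^2$ and $E_j(x)=(x-\xi_j)^2/(\xi_j+k^{-2})$. Then on $[0,2]$,
\[
0\le r(x)\le\min\Big(1,\frac{40}{k^2x}\Big)^2,\qquad \sum_jp_j(x)^2E_j(x)\le\frac{1100}{k^2}.
\]
\end{lem}
\begin{proof}
Write $x=4\sin^2(\phi/2)$ with $\phi\in[0,\pi/2]$, and let $\langle\cdot\rangle$ denote distance to $2\pi\Z$. The Fej\'er kernel $\Phi(\phi)=\sin^2(k\phi/2)/(k\sin(\phi/2))^2$ has degree $k-1$ and mean $1/k$, and it satisfies $\Phi(\phi)\langle\phi\rangle^2\le\pi^2/k^2$.

For $j=(1-k)..k$, put $\phi_j=\pi j/k$, $\xi_j=4\sin^2(\phi_j/2)$ and $\Phi_j^\pm=\Phi(\phi\pm\phi_j)$. Averaging over these points is exact for trigonometric polynomials of degree below $2k$. Thus $\sum_j\Phi_j^\pm=2$, and $\sum_j(\Phi_j^\pm)^2$ is a constant $S\ge\Phi(0)^2=1$.

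The function $P_j=(\Phi_j^++\Phi_j^-)/\sqrt{2S}$ is even in $\phi$, so it is a polynomial in $x$ of degree below $k$. We have $\sum_jP_j^2=1+\rho$, where $\rho=\sum_j\Phi_j^+\Phi_j^-/S\in[0,1]$. For each $j$, one of $\langle\phi\pm\phi_j\rangle$ is at least $\phi$. Therefore $\rho\le4\pi^2/(k\phi)^2\le40/(k^2x)$. The choice $p_j=(1-\rho/2)P_j$ gives $r=\rho^2(3-\rho)/4\in[0,\rho^2]$, which proves the first claim.

For either sign, let $D=\langle\phi\pm\phi_j\rangle$. Then $\abs{\sqrt x-\sqrt{\xi_j}}\le D$ and $\xi_j\ge4j^2/k^2$. It follows that $E_j\le8D^2+2D^4k^2/(4j^2+1)$, and so
\[
\sum_j(\Phi_j^\pm)^2E_j\le\frac{8\pi^2}{k^2}\sum_j\Phi_j^\pm+\frac{2\pi^4}{k^2}\sum_j\frac1{4j^2+1}\le\frac{16\pi^2+4\pi^4}{k^2}\le\frac{550}{k^2}.
\]
The second claim follows because $p_j^2\le(\Phi_j^+)^2+(\Phi_j^-)^2$.
\end{proof}

A \emph{probe tree} is a finite rooted tree that records an adaptive procedure. Each internal node $\nu$ \emph{probes} an affine $x_\nu\in\ring$ with $0\preceq x_\nu\preceq2$ at level $D$. The $i$-th probe on any path has a prescribed \emph{resolution} $k_i$. The node has one child for each index $j$ of Lemma \ref{lem:kernel} with $k=k_i$. Along that edge the probe \emph{returns} $\xi_j$ and has \emph{error} $E_j(x_\nu)$.

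The root has weight $1$, and child $j$ of $\nu$ has weight $w_\nu p_j(x_\nu)^2$. All weights and errors are squares. Put $r_\nu=r(x_\nu)$. For a leaf $\ell$, let $E_{\ell,i}$ be the error of the $i$-th probe on its path, or $0$ if the path is shorter.

\begin{lem}\label{lem:tree}
Let $\ell$ range over leaves and $\nu$ over internal nodes. Then $\sum_\ell w_\ell+\sum_\nu w_\nu r_\nu=1$. At level $D+C\sum_ik_i$, we have $0\preceq r_\nu\preceq1$ and
\[
\sum_\ell w_\ell\preceq1,\qquad \sum_{\nu\text{ at a given depth}}w_\nu\preceq1,\qquad \sum_\ell w_\ell E_{\ell,i}\preceq\frac{1100}{k_i^2}.
\]
\end{lem}
\begin{proof}
Rule R1 gives $0\preceq r_\nu\preceq1$. The weight of $\nu$ minus the weights of its children is $w_\nu r_\nu\succeq0$. Telescoping gives the identity and the first two bounds. It also shows that the leaves below any node have total weight $\preceq$ the weight of that node. Hence the last sum is $\preceq\sum_\nu w_\nu\sum_jp_j(x_\nu)^2E_j(x_\nu)$, where $\nu$ runs over the $i$-th probes. Apply R1 with Lemma \ref{lem:kernel}, and then the second bound.
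\end{proof}

Let $z\in\ring$ be affine with $-V\preceq z\preceq V$ and $V>0$. To \emph{read $z$ with bound $V$} is to probe $x=(3+z/V)/2$, which satisfies $1\preceq x\preceq2$. The estimate $\hat z$ is the projection of $V(2\xi_j-3)$ onto $[-V,V]$. By R1, $(z-\hat z)^2\preceq20V^2E_j(x)$ and $r(x)\preceq1600k^{-4}$. Suppose that all probes are readings, and that the $i$-th has bound $V_i$ on every path. Lemma \ref{lem:tree} then gives
\begin{equation}\label{eq:read}
\sum_\ell w_\ell\,(z_{\ell,i}-\hat z_{\ell,i})^2\preceq\frac{CV_i^2}{k_i^2},\qquad 0\preceq1-\sum_\ell w_\ell\preceq1600\sum_ik_i^{-4},
\end{equation}
where $z_{\ell,i}$ is the $i$-th polynomial read on the path to $\ell$.

\section{Superstabilizing Control}\label{sec:full}

This section states and proves the rates for the Full hierarchy.

\subsection{Problem Statement}

The record $(\hat u,\hat y)$ differs from the true signals by a noise vector $\delta=(\Delta u,\Delta y)\in\R^K$, where $K=2T+N-1$. The noise lies in the box
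\[
\W=\{\norm{\Delta u}_\infty\le\epsilon_u,\ \norm{\Delta y}_\infty\le\epsilon_y\}.
\]
Let $\epsilon_j$ be the bound on $\delta_j$, and put $\epsilon=\max(\epsilon_u,\epsilon_y)$. With $u=\hat u-\Delta u$ and $y=\hat y-\Delta y$, the \emph{residual} is
\[
h_t(\theta,\delta)=y_t+\sum_{i=1}^{n_a}a_iy_{t-i}-\sum_{i=1}^{n_b}b_iu_{t-i},\qquad t=1..T.
\]
It has the form
\begin{equation}\label{eq:bilinear}
h(\theta,\delta)=h(\theta,0)-M(\theta)\delta,\qquad M(\theta)=M_0+\sum_{i=1}^N\theta_iM_i,\qquad \norm{M_i\delta}_\infty\le\norm{\delta}_\infty\quad(i\ge1).
\end{equation}
The consistency set is $\bpc=\{(\theta,\delta)\mid\delta\in\W,\ h(\theta,\delta)=0\}$, and $\pc$ is its projection to $\theta$.

\begin{prob}
Find a compensator attaining $\gamma^*=\min_{\tilde a,\tilde b}\max_{\theta\in\pc}\norm{a^{cl}(\theta)}_1$.
\end{prob}
When $\pc$ is compact and nonempty the minimum exists, since it is the least value of a seminorm on a finite-dimensional affine space.

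\subsection{Full Sum-of-Squares Program}

The Full cone $\F_d$ consists of the polynomials
\begin{equation}\label{eq:psatz}
\psi_0+\sum_{j=1}^K\big[\psi_j^+(\epsilon_j-\delta_j)+\psi_j^-(\epsilon_j+\delta_j)\big]+\mu^Th(\theta,\delta),
\end{equation}
where $\psi_0$ and $\psi_j^\pm$ are SOS in $(\theta,\delta)$, $\mu$ is a polynomial vector, and every term has degree at most $2d$. Redundant constraints, such as a known bound on $\theta$, may be adjoined with their own SOS multipliers. These cones form a Psatz family over $\R[\theta,\delta]$. The program of \citet{mds} is
\begin{equation}\label{eq:program}
\gamma_d^{F}=\inf\Big\{\gamma\ \Big|\ \gamma-\sum_{i=1}^nm_i\in\F_d,\quad m_i\pm a_i^{cl}\in\F_d\ \ \forall i=1..n\Big\},
\end{equation}
where the unknowns are $\gamma$, $(\tilde a,\tilde b)$ and polynomials $m_i(\theta)$ of degree at most $2d$. Evaluation on $\bpc$ gives $\gamma_d^F\ge\gamma^*$.

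We use two assumptions. In A1, $\M_d$ is the family of cones being analyzed.
\begin{itemize}
\item[A1] The set $\pc$ is nonempty, and $R\pm\theta_i\in\M_{d_0}$ for all $i$, for some $R>0$ and $d_0\ge1$. We write $\Pi=[-R,R]^N$.
\item[A2] There are $\Gamma,\Lambda\ge0$ and a compensator such that
\[
\norm{a^{cl}(\theta)}_1\le\Gamma+\Lambda\norm{h(\theta,\delta)}_\infty\qquad\forall(\theta,\delta)\in\Pi\times\W.
\]
\end{itemize}
For nonempty $\pc$, A1 for the Full cones is equivalent to the Archimedean hypothesis of \citet{mds}. One may take $d_0=1$ if the facets of a known box $\Pi\supseteq\pc$ are adjoined. Assumption A2 is the penalty condition, and it is called \emph{exact} if $\Gamma=\gamma^*$. By compactness, every $\Gamma>\gamma^*$ satisfies A2 with some $\Lambda$. Part (b) below therefore contains the original convergence theorem.

\begin{thm}\label{thm:main}
Let A1 hold for the Full cones.
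\begin{itemize}
\item[(a)] We have $\gamma_d^F-\gamma^*=O(\log^4d/d^2)$, with a constant that may depend on the whole instance.
\item[(b)] If A2 holds, then for every $d\ge C$,
\[
\gamma^F_{d_0+d}\le\Gamma+C\,(\Gamma+\Lambda\epsilon R)\,\frac{\min(T,\log d)^{3/2}}{d^2}.
\]
\end{itemize}
In particular, $\gamma_d^F-\gamma^*=O(d^{-2})$ for every fixed record on which A2 is exact.
\end{thm}

The proof has two parts. We first reduce \eqref{eq:program} to the affine inequalities $\sigma^Ta^{cl}\le\gamma$ for $\sigma\in\{\pm1\}^n$, and then certify these inequalities.

\subsection{Lifting the $L_1$-Norm}

\begin{prop}\label{prop:lift}
In any Psatz family, let $x_1,\ldots,x_n\in\ring$ be affine with $\sigma^Tx\preceq1$ at level $D$ for all $\sigma\in\{\pm1\}^n$. For each $k\ge1$, there are polynomials $m_i$ in $x$ of degree at most $Ck$ such that, at level $D+Ck$,
\[
m_i\pm x_i\succeq0,\qquad\sum_im_i\preceq1+C/k^2.
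\]
\end{prop}
\begin{proof}
Put $\eta=k^{-2}$ and $g_\sigma=1-\sigma^Tx$. Averaging gives $0\preceq g_\sigma\preceq2$ for all $\sigma\in\{0,\pm1\}^n$.

\textit{The tree.} All probes have resolution $k$. Start from $\sigma=0$ and proceed in rounds. In a round, let $I=\{i\mid\sigma_i=0\}$. Probe $t=g_\sigma$, and probe $t+x_i=g_{\sigma-\e_i}$ for each $i\in I$. Write the returned values as $\hat t$ and $\hat t+\hat x_i$, and put $\beta=(\hat t+\eta)/(2n)$.
\begin{itemize}
\item If $\abs{\hat x_i}>\beta$ for some $i\in I$, choose one such $i$. Set $\beta_i=\abs{\hat x_i}$ and $\sigma_i=\sgn\hat x_i$, and begin a new round.
\item Otherwise, set $\beta_i=\beta$ for all $i\in I$ and stop.
\end{itemize}
The depth is at most $(n+1)^2$.

\textit{Leaves.} At a leaf $\ell$, define $m_i^\ell=\chi_{\beta_i}(x_i)$, so that $m_i^\ell\pm x_i\succeq0$. Let $\mathcal E_\ell$ be the sum of the errors on its path. Consider the round in which $\beta_i$ is set, and let $E$ and $E'$ be the errors of the probes of $t$ and $t+x_i$. In that round $\beta\le\beta_i$ and $\abs{\hat x_i}\le\beta_i$. Therefore
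\[
(x_i-\hat x_i)^2\preceq2(2n\beta)E+2(2n\beta+\hat x_i)E'\preceq6n\beta_i\mathcal E_\ell.
\]
If $i$ received a sign, then
\[
m_i^\ell=\sigma_ix_i+(x_i-\hat x_i)^2/(2\beta_i)\preceq\sigma_ix_i+3n\mathcal E_\ell.
\]
If it did not, then $x_i^2\preceq2(x_i-\hat x_i)^2+2\beta^2$ gives $m_i^\ell\preceq3\beta/2+6n\mathcal E_\ell$. In the last round,
\[
t+\eta+E-\frac{3n\beta}{2}=\frac{(t-\hat t+n\beta)^2}{2n\beta}\succeq0.
\]
Since $\sigma^Tx+t=1$ in that round, we obtain
\begin{equation}\label{eq:leaf}
\sum_im_i^\ell\preceq1+\eta+7n^2\mathcal E_\ell.
\end{equation}

\textit{Internal nodes.} At a node $\nu$ that probes $g_{\sigma'}$, define $m_i^\nu=g_{\sigma'}+\sigma'_ix_i$. Each of $m_i^\nu\pm x_i$ equals $g_{\sigma''}$ for some $\sigma''\in\{0,\pm1\}^n$. Also $\sum_im_i^\nu=1+(n-1)g_{\sigma'}$. Rules R3 and R1 give
\begin{equation}\label{eq:node}
r_\nu(m_i^\nu\pm x_i)\succeq-\eta,\qquad r_\nu\sum_im_i^\nu\preceq r_\nu+40n\eta.
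\end{equation}

\textit{Assembly.} Set
\[
m_i=\sum_\ell w_\ell m_i^\ell+\sum_\nu w_\nu r_\nu m_i^\nu+(n+1)^2\eta.
\]
Multiply $x_i$ by the identity in Lemma \ref{lem:tree} and use \eqref{eq:node}. This gives $m_i\pm x_i\succeq\eta\big((n+1)^2-\sum_\nu w_\nu\big)\succeq0$. Finally, \eqref{eq:leaf}, \eqref{eq:node} and Lemma \ref{lem:tree} give $\sum_im_i\preceq1+C\eta$. All steps hold at level $D+Ck$.
\end{proof}

\subsection{Affine Certificates}

In this subsection A1 and A2 hold. Fix the compensator of A2 and a vector $\sigma\in\{\pm1\}^n$, and put
\[
q=\Gamma-\sigma^Ta^{cl}(\theta),\qquad V=2\Lambda\epsilon,\qquad Z=\Gamma+\Lambda\epsilon R.
\]
An affine function that is nonnegative on $\Pi\times\W$ is a nonnegative combination of $1$ and the facets of this box. It is therefore $\succeq0$ at level $d_0$.

\begin{lem}\label{lem:local}
For each $\bar\theta\in\Pi$, there are $\mu\in\R^T$ and $v^0\in\R^N$ with $\norm{\mu}_1\le\Lambda$ and $\norm{v^0}_\infty\le\Lambda\epsilon$ such that the functions $v_i(\delta)=v_i^0+\mu^TM_i\delta$ satisfy, at level $d_0$,
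\[
q\succeq v(\delta)^T(\theta-\bar\theta),\qquad-V\preceq v_i\preceq V.
\]
\end{lem}
\begin{proof}
The function $h^{\mathrm{lin}}=h+\sum_i(\theta_i-\bar\theta_i)M_i\delta$ is jointly affine in $(\theta,\delta)$. By A2 and \eqref{eq:bilinear},
\[
q+\Lambda\norm{h^{\mathrm{lin}}}_\infty+\Lambda\epsilon\norm{\theta-\bar\theta}_1\ge0\quad\text{on }\Pi\times\W.
\]
The left side is the maximum of $q-\mu^Th^{\mathrm{lin}}-(v^0)^T(\theta-\bar\theta)$ over the allowed pairs $(\mu,v^0)$. By the minimax theorem, one pair makes this affine function nonnegative on all of $\Pi\times\W$. Adding $\mu^Th\succeq0$ gives the first claim. The second holds because $\abs{v_i}\le V$ on $\W$.
\end{proof}

Taking $\bar\theta=0$ and using R2 with $\beta=R$, followed by R1, gives $q\succeq-NRV$. This already certifies $q$ if $V=0$, so assume $V>0$. The same bound for $-\sigma$ gives $q\preceq2\Gamma+NRV$. Thus $-CZ\preceq q\preceq CZ$. Applying R2 with $\beta=CZ$, followed by R1, now shows that
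\begin{equation}\label{eq:lost}
0\preceq U\preceq\eta\quad\Longrightarrow\quad Uq\succeq-CZ\eta
\end{equation}
for any polynomial $U$ and constant $\eta\ge0$, at a constant increase in level.

The next lemma is a form of the accuracy certificate of \citet{nor}.

\begin{lem}\label{lem:cut}
Let $k\ge3$ and $L=\lceil6N\log k\rceil$. There is a rule that selects $\theta^s\in\Pi$ from vectors $f^1,\ldots,f^{s-1}\in\R^N$ and has the following property. For any vectors with $\norm{f^s}_\infty\le F$, there are convex weights $\pi_s$ such that
\[
\sum_{s=1}^L\pi_s(f^s)^T(\theta-\theta^s)\ge-2NRF/k^2\qquad\forall\theta\in\Pi.
\]
\end{lem}
\begin{proof}
Let $\Pi_s=\{\theta\in\Pi\mid(f^i)^T(\theta-\theta^i)\le0\ \forall i\le s\}$, and let $\theta^{s+1}$ be its centroid. The claim is trivial if some $f^s=0$. Otherwise, each cut keeps at most the fraction $1-1/\mathrm e$ of the volume \citep{grunbaum}, so $\operatorname{vol}\Pi_L<k^{-2N}\operatorname{vol}\Pi$.

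Suppose some $\theta'\in\Pi$ had $\max_s(f^s)^T(\theta'-\theta^s)<-2NRF/k^2$. Then $\Pi_L$ would contain $\theta'+k^{-2}(\Pi-\theta')$, contradicting the volume bound. The minimax theorem now provides the weights.
\end{proof}

\begin{prop}\label{prop:affine}
In the Full cones, $q\succeq-CZ\min(T,\log k)^{3/2}/k^2$ at level $d_0+Ck$, for every $k\ge3$.
\end{prop}
\begin{proof}
Put $H=\min(K,L)$, $k'=\lceil k/H\rceil$ and $\tau=VH^{3/2}/R$. Note that $H\le C\min(T,\log k)$.

\textit{The tree.} First read $\theta_1,\ldots,\theta_N$ with bound $R$ at resolution $k$, obtaining $\hat\theta\in\Pi$. Then run the rule of Lemma \ref{lem:cut}. At step $s$, let $v^s(\delta)$ be given by Lemma \ref{lem:local} for $\bar\theta=\theta^s$. Form an estimate $\hat v^s$ as described next, and supply the vector
\[
f^s=\hat v^s+\tau(\theta^s-\hat\theta).
\]
\begin{itemize}
\item If $L\le K$, obtain $\hat v^s$ by reading the $N$ entries of $v^s$ with bound $V$ at resolution $k'$.
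\item If $K<L$, read all entries of $\delta$ once before step $1$, with bound $\epsilon$ at resolution $k'$. Put $\hat v^s=v^s(\hat\delta)$. Since $\norm{M_i^T\mu}_2\le\Lambda$, we have $\norm{v^s-\hat v^s}_2^2\preceq N\Lambda^2\norm{\delta-\hat\delta}_2^2$.
\end{itemize}
In both cases $\norm{\hat v^s}_\infty\le V$, so we may take $F=3VH^{3/2}$. Each path has $N$ readings at resolution $k$ and at most $NH$ at resolution $k'$. The resolutions therefore sum to at most $Ck$.

\textit{Leaves.} Fix a leaf. Put $z=\theta-\theta^s$ and $\zeta=v^s-\hat v^s-\tau(\theta-\hat\theta)$. Then $v^s=f^s+\tau z+\zeta$, and completing the square gives
\[
(v^s)^Tz\succeq(f^s)^Tz-\frac{\norm{\zeta}_2^2}{4\tau}\succeq(f^s)^Tz-\frac{\norm{v^s-\hat v^s}_2^2}{2\tau}-\frac\tau2\norm{\theta-\hat\theta}_2^2.
\]
Average over $s$ with the weights of Lemma \ref{lem:cut}. The inequality in that lemma is affine in $\theta$, so it holds with $\succeq$. Lemma \ref{lem:local} then gives
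\begin{equation}\label{eq:fullleaf}
q\succeq-\frac{6NRVH^{3/2}}{k^2}-\frac1{2\tau}\sum_s\pi_s\norm{v^s-\hat v^s}_2^2-\frac\tau2\norm{\theta-\hat\theta}_2^2.
\end{equation}

\textit{Assembly.} Multiply \eqref{eq:fullleaf} by $w_\ell$, sum over the leaves, and put $W=\sum_\ell w_\ell$. Use $\pi_s\le1$ when $L\le K$, and $\sum_s\pi_s=1$ when $K<L$. In either case \eqref{eq:read} yields
\[
Wq\succeq-C\Big(\frac{RVH^{3/2}}{k^2}+\frac{HV^2}{\tau k'^2}+\frac{\tau R^2}{k^2}\Big)\succeq-\frac{CRVH^{3/2}}{k^2}.
\]
Also $0\preceq1-W\preceq CH^5/k^4\le C/k^2$, because $H\le7N\log k$. Thus \eqref{eq:lost} gives $(1-W)q\succeq-CZ/k^2$. Adding the two bounds finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that a compensator satisfies $\sigma^Ta^{cl}\preceq\Gamma'$ at level $D$ for all $\sigma\in\{\pm1\}^n$. Applying Proposition \ref{prop:lift} to $x=a^{cl}/\Gamma'$ gives
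\begin{equation}\label{eq:transfer}
\gamma^F_{D+Ck}\le\Gamma'(1+C/k^2).
\end{equation}
If $\Gamma'=0$, take $m_i=0$ instead.

For (b), Proposition \ref{prop:affine} supplies $\Gamma'=\Gamma+CZ\min(T,\log k)^{3/2}/k^2$ and $D=d_0+Ck$. Choose $k=\lfloor d/C\rfloor$.

For (a), we use the following result of \citet[Theorem 2.2]{blom} and \citet[Theorem 1.1]{zhao}. Let a fixed polynomial $p$ be nonnegative on the nonempty set defined by a fixed Archimedean quadratic module. Then for large $k$, the degree-$2k$ truncation of the module contains $p+O(\log^4k/k^2)$. Apply this to the $2^n$ polynomials $\gamma^*-\sigma^Ta^{cl}$ of an optimal compensator, and use \eqref{eq:transfer} with $D=k$.
\end{proof}

Only part (a) relies on these two preprints.

\subsection{Exactness of the Penalty}

The map $a^{cl}$ is Lipschitz in $\theta$. Hence A2 is exact whenever $\dist(\theta,\pc)$ is bounded by a multiple of $\norm{h(\theta,\delta)}_\infty$ on $\Pi\times\W$.

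\begin{prop}\label{prop:generic}
Fix a record, let $\epsilon_y>0$, and replace $\W$ by $s\W$. For all but finitely many $s>0$, A1 implies that A2 is exact for some $\Lambda$.
\end{prop}
\begin{proof}
Let $\rho(\theta)$ be the least $s\ge0$ such that $h(\theta,\delta)=0$ for some $\delta\in s\W$. The columns of $M(\theta)$ belonging to $\Delta y_1,\ldots,\Delta y_T$ form a unit triangular matrix, so these samples can absorb any residual. Thus $\rho$ is finite, and locally uniformly in $\theta$,
\begin{equation}\label{eq:rho}
\rho(\theta)\le s+O(\norm{h(\theta,\delta)}_\infty)\qquad\forall\delta\in s\W.
\end{equation}
Inserting the optimal noise of a nearby plant in \eqref{eq:rho} shows that $\rho$ is locally Lipschitz. It is also semialgebraic. Such a function has finitely many Clarke critical values \citep{bdls}.

Let $s$ be any other value at which A1 holds, so that $\pc=\{\rho\le s\}$ is nonempty. At a point with $\rho=s$, the Clarke subdifferential omits $0$. Hence $\rho$ decreases at a uniform rate along a fixed direction near that point. It follows that $\dist(\theta,\pc)=O(\max(\rho(\theta)-s,0))$ near that point. The same estimate holds near all other points by continuity, and so it holds on $\Pi$ by compactness. Combine it with \eqref{eq:rho}.
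\end{proof}

The next result controls the constants in A2 as an experiment is prolonged.

\begin{prop}\label{prop:uniform}
Let $\epsilon_u=\epsilon_y=\epsilon>0$. Consider an infinite experiment on a plant $\theta^\circ$ with noise $\delta^\circ$, and assume the following.
\begin{itemize}
\item[(i)] The true signals are bounded by $S$, and $\norm{\delta^\circ}_\infty\le(1-\kappa)\epsilon$ for some $\kappa\in(0,1]$.
\item[(ii)] There are polynomials $X,Y$ of $L_1$-norm at most $\beta$ with $(1+A^\circ)X-B^\circ Y=1$.
\item[(iii)] On the first $T_0$ samples, $\norm{h(\theta,\delta^\circ)}_\infty\ge s\norm{\theta-\theta^\circ}_1$ for all $\theta$, with $s\ge4\epsilon+32\beta\epsilon(1+\norm{\theta^\circ}_1)/\kappa$.
\end{itemize}
Put $r_0=\min(1,\kappa\epsilon/S)/(2\beta)$. For every $T\ge T_0$, A2 holds with $\Gamma=\gamma^*$ and $\Lambda=\gamma^*/(2\epsilon r_0)$. Consequently, if the facets of a box $\Pi$ containing the consistency set at horizon $T_0$ are adjoined, then
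\[
\gamma^F_{d+1}\le\gamma^*\Big(1+C\Big(1+\frac R{r_0}\Big)\frac{\log^{3/2}d}{d^2}\Big)\qquad\forall T\ge T_0,\ d\ge C.
\]
\end{prop}
\begin{proof}
Extend $f\in\R^T$ by zero. The map $f\mapsto(\Delta u,\Delta y)=(Yf,Xf)$ is a right inverse of $M(\theta^\circ)$ with $L_\infty$ gain at most $\beta$. By \eqref{eq:bilinear}, $M(\theta)$ has a right inverse of gain at most $2\beta$ whenever $\norm{\theta-\theta^\circ}_1\le1/(2\beta)$.

Fix $\theta$ and $\delta\in\W$. Put $\bar h=\norm{h(\theta,\delta)}_\infty$ and $D=\norm{\theta-\theta^\circ}_1$. We claim that the $L_1$-distance from $\theta$ to $\pc$ is at most $\bar h/(2\epsilon)$.

Suppose first that $D>\kappa/(8\beta)$. Then (iii) gives
\[
sD\le\bar h+2\epsilon(1+\norm{\theta^\circ}_1+D)\le\bar h+sD/2.
\]
So $D\le\bar h/(2\epsilon)$, and the claim holds because $\theta^\circ\in\pc$. This also shows that $\pc$ is bounded.

Suppose next that $D\le\kappa/(8\beta)$. Put $t=4\beta\bar h/(\kappa\epsilon)$, so that $tD\le\bar h/(2\epsilon)$. If $t\ge1$, the claim again follows from $\theta^\circ\in\pc$. Otherwise, let $(\theta',\delta')=(1-t)(\theta,\delta)+t(\theta^\circ,\delta^\circ)$. By \eqref{eq:bilinear} and (i),
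\[
\norm{h(\theta',\delta')}_\infty\le\bar h+2\epsilon tD\le\frac{t\kappa\epsilon}{2\beta},\qquad\norm{\delta'}_\infty\le\epsilon-t\kappa\epsilon.
\]
The right inverse removes this residual without leaving $\W$. Thus $\theta'\in\pc$ and $\norm{\theta-\theta'}_1=tD$, which proves the claim.

Finally, $\norm{h(\theta,\delta^\circ)}_\infty\le SD$. The right inverse therefore shows that $\pc$ contains the $L_1$-ball of radius $r_0$ about $\theta^\circ$. Comparing opposite points of this ball shows that, for an optimal compensator, $a^{cl}$ has $L_1$ Lipschitz constant at most $\gamma^*/r_0$. This gives A2, and Theorem \ref{thm:main}(b) gives the last bound.
\end{proof}

\section{Alternatives Control}\label{sec:alt}

Suppose that a prior set containing $\pc$ is known, such as the box $\Pi$. The Alternatives cone $\A_d$ consists of the polynomials \eqref{eq:psatz} whose multipliers depend on $\theta$ only. Here $\psi_0$ and $\psi_j^\pm$ are weighted SOS of degree at most $2d$ over the prior set, and $\deg\mu\le2d-1$. For a polynomial in $\theta$, matching the coefficients of $\delta$ recovers the Alternatives Psatz of \citet{mds}. These cones form a Psatz family over $\R[\theta]$. Let $\gamma_d^A$ be the value of \eqref{eq:program} with $\A_d$ in place of $\F_d$.

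\begin{thm}\label{thm:alt}
If A1 holds for the Alternatives cones and A2 holds, then for every $d\ge C$,
\[
\gamma^*\le\gamma^A_{d_0+d}\le\Gamma+C(\Gamma+\Lambda\epsilon R)/d.
\]
\end{thm}
\begin{proof}
Lemma \ref{lem:local}, \eqref{eq:lost} and \eqref{eq:transfer} use only squares of polynomials in $\theta$, so they hold in this family. As before, we may assume $V>0$.

Read $\theta_1,\ldots,\theta_N$ with bound $R$ at resolution $k$. At each leaf, Lemma \ref{lem:local} with $\bar\theta=\hat\theta$ and R2 give
\[
q\succeq-V\sum_i\chi_{R/k}(\theta_i-\hat\theta_i).
\]
Multiply by $w_\ell$ and sum over the leaves. With $W=\sum_\ell w_\ell$, \eqref{eq:read} gives $Wq\succeq-CVR/k$. By \eqref{eq:read} and \eqref{eq:lost}, $(1-W)q\succeq-CZ/k^4$. Hence $q\succeq-CZ/k$ at level $d_0+Ck$. Apply \eqref{eq:transfer} with $k=\lfloor d/C\rfloor$.
\end{proof}

The proof of Proposition \ref{prop:affine} is not available here, because it reads functions of the noise. Theorem \ref{thm:lowalt} shows that the resulting loss is real.

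\section{Computational Complexity}\label{sec:complexity}

Assume A1 and A2, with the facets of $\Pi$ included in both programs. For a tolerance $\Delta>0$, put $Q=(\Gamma+\Lambda\epsilon R)/\Delta$ and suppose $Q\ge3$. Table \ref{tab} lists what is needed to certify the gain $\Gamma+\Delta$. Its second row follows from Section \ref{sec:examples}.

\begin{table}[h]
\centering
\caption{Cost of certifying the gain $\Gamma+\Delta$ under A1 and A2.}\label{tab}
\begin{tabular}{l|l|l}
&Full&Alternatives\\\hline
Sufficient degree $d$&$CQ^{1/2}\min(T,\log Q)^{3/4}$&$CQ$\\
Necessary degree, worst case over records&$\Omega(Q^{1/2})$&$\Omega(Q)$\\
Largest Gram matrix&$\binom{N+K+d}{d}$&$\binom{N+d}{d}$\\
Number of Gram matrices&$O(nK)$&$O(nNK)$
\end{tabular}
\end{table}

\begin{rem}
Suppose that the orders, $R$ and $\Lambda\epsilon$ stay bounded as $T$ grows, and that $\Gamma$ stays below a fixed number less than $1$. Then both programs return a superstabilizing compensator at a degree independent of $T$. At that degree the Full program has size polynomial in $T$. The Alternatives program has $O(T)$ semidefinite blocks of bounded size.
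\end{rem}

\section{Examples}\label{sec:examples}

Both examples apply to every choice of compensator orders.

\subsection{The Rate $d^{-2}$ Is Attained}

\begin{thm}\label{thm:lowfull}
Let $n_a\ge3$ and $\gamma^*=\alpha>0$. Suppose that $\pc$ contains $\{(a,b^\circ)\mid\norm{a}_1\le\alpha\}$ for some $b^\circ$. Then $\gamma_d^F-\gamma^*\ge\alpha/(56d^2)$ for all $d\ge1$.
\end{thm}
\begin{proof}
Take a feasible point of \eqref{eq:program} with $\gamma=\alpha+\Delta$. Restrict all polynomials to $b=b^\circ$ and $\norm{a}_1\le\alpha$. There $a^{cl}$ lists the coefficients of $A(1+\tilde A)+G$, where $G=\tilde A+B^\circ\tilde B$.

Comparing the plants $A=\pm\alpha\lambda$ gives $\alpha(1+\norm{\tilde A}_1)\le\alpha+\Delta$. Hence $\norm{A\tilde A}_1\le\Delta$ on the whole ball. It follows that $\norm{G\pm\alpha\lambda}_1\le\alpha+2\Delta$ for both signs, so $\norm{G}_1\le2\Delta$. Thus $\norm{a^{cl}-a}_1\le3\Delta$, with $a$ padded by zeros.

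Since $m_i\ge\abs{a_i^{cl}}$ and $\sum_im_i\le\alpha+\Delta$, we get
\[
-3\Delta\le m_1(a)-\abs{a_1}\le4\Delta\qquad\text{whenever }\norm{a}_1=\alpha.
\]
Follow four edges of the ball from the vertex $\alpha\e_3$, and define
\[
f(t)=\sum_\pm m_1\big(\alpha(1-t)\e_3\pm\alpha t\e_1\big)-\sum_\pm m_1\big(\alpha(1-t)\e_3\pm\alpha t\e_2\big)-2\alpha t.
\]
Then $\deg f\le2d$ and $\abs{f}\le14\Delta$ on $[0,1]$. The derivatives of the two sums cancel at $t=0$, so $f'(0)=-2\alpha$. Markov's inequality gives $2\alpha\le2(2d)^2\cdot14\Delta$.
\end{proof}

For a concrete record, take $n_a=3$, $n_b=1$, $T=16$, $\epsilon_y=0$ and any $\epsilon_u=\alpha\in(0,1)$. Let $\hat y_{-2},\ldots,\hat y_{16}$ be a de Bruijn sequence of signs, so that every sign pattern of length four occurs. Put $\hat u_{t-1}=\hat y_t$. Then
\[
\min_{\delta\in\W}\norm{h(\theta,\delta)}_\infty=\max\big(\abs{1-b}+\norm{a}_1-\alpha\abs{b},\,0\big).
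\]
So $\pc$ is compact and contains the ball $\norm{a}_1\le\alpha$ at $b=1$. The zero compensator satisfies A2 with $\Gamma=\alpha$ and $\Lambda=1$. Since $a_1^{cl}=a_1+\tilde a_1$, no compensator does better, and $\gamma^*=\alpha$.

With a bounding box adjoined, Theorems \ref{thm:main} and \ref{thm:lowfull} give $\gamma_d^F-\gamma^*=\Theta(d^{-2})$. In particular, convergence is not finite on this record.

\subsection{The Cost of Eliminating the Noise}

\begin{thm}\label{thm:lowalt}
There are absolute constants $\alpha\in(0,1)$ and $\Lambda$ with the following property. Let $n_a=4$, $n_b=3$ and $\epsilon_u=\epsilon_y=1$, and let both programs use the facets of $\Pi=[-2,2]^7$. For each $d\ge1$, there is a record of length $O(d^2)$ that satisfies A1, satisfies A2 with this $\Lambda$ and with $\Gamma=\alpha-\alpha/(40d)$, and has $\gamma_d^A\ge\alpha$. For fixed compensator orders and large $d$, this record therefore has
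\[
\gamma_d^A-\gamma^*\ge\gamma_d^A-\gamma_d^F\ge\frac{\alpha}{80d}.
\]
\end{thm}
\begin{proof}
The record will exclude a thin layer of plants whose numerator nearly vanishes on the unit circle. Multipliers of degree $2d$ in $\theta$ cannot detect this exclusion.

Let $\theta^\circ=(0,0,0,0,1,1,1)$. For a finitely supported sequence $z$, the signal $\mathcal T_\theta z=(u,y)=((1+A)z,Bz)$ has zero residual for the plant $\theta$. Call $(y_{-1},\ldots,y_{-4},u_{-1},\ldots,u_{-3})$ its \emph{regressor}. At $\theta^\circ$, the map from $(z_{-1},\ldots,z_{-7})$ to the regressor is triangular and invertible. So there is $C_0\ge1$ such that, for all $\theta$ near $\theta^\circ$, every regressor $g$ is produced by some $z$ supported on $-7..-1$ with
\[
\norm{z}_\infty\le C_0\norm{g}_\infty,\qquad\norm{\mathcal T_\theta z}_\infty\le C_0\norm{g}_\infty.
\]
Choose $\alpha>0$ so that this holds on $\mathcal U=\{\norm{\theta-\theta^\circ}_1\le4\alpha\}$ and $4\alpha\cdot357C_0\le1$. Put $\kappa=1/C_0$ and $\eta=\alpha/(8d)$.

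The record is a concatenation of blocks. Each block has its own time origin and is padded by twelve zeros on both sides, so signals built for different blocks do not interact. A signal is \emph{admissible} if it is within $1$ of the record. Below, $\bar h=\norm{h(\theta,\delta)}_\infty$ for an arbitrary $\delta\in\W$.

\textit{Blocks I.} For each $i=1..7$, record the signal $\mathcal T_{\theta^\circ}z$ with regressor $357\e_i$. Put $D=\norm{\theta-\theta^\circ}_1$. The residual at time $0$ gives $357\abs{\theta_i-\theta_i^\circ}\le\bar h+4+D$. Summing over $i$ shows that
\begin{equation}\label{eq:I}
\bar h\le1\quad\Longrightarrow\quad D\le1/10.
\end{equation}
In particular $\pc\subset\Pi$. Every $\theta\in\mathcal U$ is consistent with these blocks, since $\mathcal T_\theta z$ is admissible.

\textit{Blocks II.} For each $\sigma\in\{\pm1\}^4$ and $s\in\{\pm1\}$, record zeros except for
\[
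\hat y_0=1-\kappa\alpha,\qquad\hat y_{-i}=\sigma_i(1+\kappa)\quad(i=1..4),\qquad(\hat u_{-1},\hat u_{-2},\hat u_{-3})=(s\kappa-1,\,-1,\,-s\kappa-1).
\]
Admissible signals have $y_0\ge-\kappa\alpha$, $\sigma_iy_{-i}\ge\kappa$ and $(u_{-1},u_{-2},u_{-3})\le(s\kappa,0,-s\kappa)$. If $\bar h\le1$, then $b>0$ by \eqref{eq:I}. Choosing $\sigma$ to match the signs of $a$, and $s$ opposite to the sign of $b_1-b_3$, the residual at time $0$ gives
\begin{equation}\label{eq:II}
\norm{a}_1+\abs{b_1-b_3}\le\alpha+C_0\bar h.
\end{equation}
Conversely, let $\theta\in\mathcal U$ satisfy $\norm{a}_1+\abs{b_1-b_3}\le\alpha$. The signal $\mathcal T_\theta z$ with regressor $\kappa(\sigma,s,0,-s)$ is bounded by $1$ and has $\abs{y_0}\le\kappa\alpha$. It is admissible, so $\theta$ is consistent with these blocks.

\textit{Blocks III.} Choose $O(d)$ frequencies $\omega\in(0,\pi)$ whose cosines lie in $[-0.6,-0.4]$ and come within $\eta/42$ of every point of this interval. For each $\omega$, let $c_t=\cos\omega t$ on $t=1..J$ and $c_t=0$ elsewhere. The length $J$ is fixed below. Record $\hat u=0$ and $\hat y_t=\eta c_t+\sgn c_t$.

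Admissible signals have $\abs{u_t}\le1$, $\abs{y_t}\le3$ and $y_tc_t\ge\eta c_t^2$. For $J\ge4$, this gives $\abs{\sum_{t=1}^Jy_t\mathrm e^{-\mathrm i\omega t}}\ge\eta J/3$. Suppose $\bar h\le1$. Multiply the residual by $\mathrm e^{-\mathrm i\omega t}$ and sum over $t=1..J$. The boundary terms are bounded by an absolute constant $C_1\ge1$, and $\abs{1+A(\mathrm e^{-\mathrm i\omega})}\ge0.9$ by \eqref{eq:I}. Therefore
\[
0.3\eta\le\abs{B(\mathrm e^{-\mathrm i\omega})}+\bar h+\frac{C_1}J\le\abs{(b_1+b_3)\cos\omega+b_2}+\abs{b_1-b_3}+\bar h+\frac{C_1}J.
\]
By \eqref{eq:I}, $b_2/(b_1+b_3)\in[0.4,0.6]$ and $b_1+b_3\le2.1$. So one of the frequencies makes the first term on the right at most $\eta/20$. Taking $J=\lceil20C_1/\eta\rceil$, we get $\abs{b_1-b_3}+\bar h\ge\eta/5$. The whole record has length $O(d^2)$.

\textit{The assumptions.} If $\bar h\le1$, the last inequality and \eqref{eq:II} give $\norm{a}_1\le\alpha-\eta/5+(C_0+1)\bar h$. Also $\norm{a}_1\le8$ on $\Pi$. Hence the zero compensator satisfies A2 with $\Gamma=\alpha-\eta/5$ and $\Lambda=C_0+8$.

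To see that $\pc$ is nonempty, take $a=0$ and $b=(1,1,1-\alpha)$. This plant is consistent with Blocks I and II, and it has $\abs{B(\mathrm e^{-\mathrm i\omega})}\ge\alpha\sin\omega\ge0.8\alpha$. Put $z_t=\operatorname{Re}\big(\eta\mathrm e^{\mathrm i\omega t}/B(\mathrm e^{-\mathrm i\omega})\big)$ on $t=-2..J-1$. Then $\norm{z}_\infty\le1/4$ and $Bz=\eta c$ on $1..J$. Thus $\mathcal T_\theta z$ is admissible for the block of frequency $\omega$, and A1 holds.

\textit{The lower bound.} Fix a sign and consider the plants
\[
\theta_j=(\pm\alpha,0,0,0,1,1+x_j,1),\qquad x_j=2\alpha(j-d)/d,\qquad j=0..2d.
\]
They are consistent with Blocks I and II. For each $\omega$, let $j(\omega)$ minimize $\abs{1+x_j+2\cos\omega}$. This quantity is at least $\alpha/d$ for every other $j$. In the block of frequency $\omega$, choose a signal for $\theta_j$ as follows.
\begin{itemize}
\item If $j-j(\omega)$ is even, use $(u,y)=(0,\eta c)$. It is admissible and has residual $\eta(1+A)c$.
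\item If $j-j(\omega)$ is odd, put $z_t=2\eta\cos(\omega(t+2))/(1+x_j+2\cos\omega)$ on $t=-2..J-1$. Then $\norm{z}_\infty\le1/4$ and $Bz=2\eta c$ on $1..J$. The signal $\mathcal T_{\theta_j}z-(0,\eta c)$ is admissible and has residual $-\eta(1+A)c$.
\end{itemize}
Since $A$ does not depend on $j$, we obtain noise vectors $\delta^j\in\W$ with $h(\theta_j,\delta^j)=(-1)^jf$ for a single vector $f$.

Let $\mathbb E$ denote the average over $j$ with weights $4^{-d}\binom{2d}j$. If $p(\theta)\in\A_d$, then \eqref{eq:psatz} gives $p(\theta_j)\ge(-1)^j\mu(\theta_j)^Tf$. The function $\mu(\theta_j)^Tf$ is a polynomial in $j$ of degree below $2d$, so its $2d$-th finite difference vanishes. Hence $\mathbb E\,p(\theta_j)\ge0$. Applying this to the constraints of the Alternatives program gives
\[
\gamma\ge\sum_i\mathbb E\,m_i\ge\abs{\mathbb E\,a_1^{cl}}=\abs{\tilde a_1\pm\alpha}.
\]
This holds for both signs, so $\gamma_d^A\ge\alpha$. The final claim follows from Theorem \ref{thm:main}(b), whose constants are the same for all these records.
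\end{proof}

\begin{rem}
Blocks I and II alone form a fixed record on which A2 is exact with $\gamma^*=\alpha$, and to which Theorem \ref{thm:lowfull} applies. The rate $\Theta(d^{-2})$ therefore also occurs with both noise bounds positive.
\end{rem}

\section{Extensions}\label{sec:ext}

Theorems \ref{thm:main} and \ref{thm:alt} use the ARX structure only through \eqref{eq:bilinear}, the bound $K\le CT$, and the affine dependence of $a^{cl}$.

\subsection{Process Noise}

Append $L_\infty$-bounded process noise samples to $\delta$, and include their bound in $\epsilon$. They enter only through $M_0$, so both theorems hold under A1 and A2 for the enlarged noise vector.

\subsection{Switched ARX Models}

For a known switching sequence, let $\theta$ collect the parameters of all subsystems. The residual still has the form \eqref{eq:bilinear}. If A1 holds and A2 holds for every subsystem loop with common $(\Gamma,\Lambda)$, both theorems apply to the largest subsystem gain. Here $N$ is the total number of parameters and $n$ is the largest closed-loop order.

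\section{Conclusion}\label{sec:conclusion}

This paper made the convergence theorem for EIV superstabilization quantitative. Under the Archimedean and exact penalty conditions, the Full hierarchy converges at rate $d^{-2}$ on each record, and this rate is attained. When the constants in those conditions are bounded, the rate holds uniformly over all horizons up to a factor $\log^{3/2}d$. The corresponding uniform bound for the Alternatives hierarchy has the optimal order $1/d$.

We have not determined whether the logarithmic factors in Theorem \ref{thm:main} are necessary. The rate of the Alternatives hierarchy on a single fixed record is also left open, since the records in Theorem \ref{thm:lowalt} grow with $d$.

\end{document}
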